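# On the rate of relative decay of semigroups with pure imaginary eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sklyar, Polak and Wasilewski showed that the ratio $\|T(t)(I-A)^{-1}\|/\|T(t)\|$ can tend to $0$ for an unbounded semigroup whose generator has pure imaginary spectrum. We ask whether the eigenvalues determine a rate. We consider semigroups with $\|T(t)\|\sim t^N$, $N>0$, and complete eigenvectors whose eigenvalues lie in a given closed discrete set $i\Lambda\subset i\mathbb R$. We prove that they admit a common rate if and only if $\Lambda$ satisfies the Beurling–Carleson condition. When the gaps of $\Lambda$ are only known to be at least $c(1+|\lambda|)^{-\alpha}$, we find the best decay exponent on Banach spaces and on Hilbert spaces. The eigenvalues $i\log n$ are a borderline case: the ratio is $O(1/\log t)$ for every group in the class, but may decay arbitrarily slowly for semigroups.

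## 1 Introduction

Let $T=\{T(t)\}_{t\ge0}$ be a $C_0$-semigroup with growth bound $0$ on a complex Banach space $X$. Let $A$ be its generator and put $R=(I-A)^{-1}$. For bounded $T$, Batty's theorem [1], [2] says that $\|T(t)R\|\to0$ exactly when $\sigma(A)$ misses the imaginary axis. Rates follow from resolvent estimates on that axis, see [2], [3], [4] and, for unbounded semigroups, [5]. The spectrum alone gives no rate in Batty's theorem, even when it is empty [6].

For unbounded semigroups, Sklyar, Polak and Wasilewski [7] studied the ratio
$$\varrho_T(t)=\frac{\|T(t)R\|}{\|T(t)\|}.$$
Taking the resolvent at another point does not change its order. Their result allows spectrum on the imaginary axis.

**Theorem 1** [7]. *Let $f$ be a positive function with concave logarithm such that $\|T(t)\|\le f(t)$ and $\limsup_{t\to\infty}\|T(t)\|/f(t)>0$. Suppose that each point of $\sigma(A)\cap i\mathbb R$ is enclosed by a bounded contour in the resolvent set whose Riesz projection $P$ satisfies $\|T(t)P\|=o(f(t))$. Then $\|T(t)R\|=o(f(t))$.*

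The proof gives no rate. One can compute $\varrho_T$ block by block when there is a Riesz basis of invariant subspaces, as in the theorem of Xu, Yung and Zwart [8], [9]. However, the groups of [10], [11], with eigenvalues $i\log n$ and growth $t^N$, have no such basis. For them, a direct calculation in [7] gives $\varrho_T(t)\sim1/\log t$ when $N=1$. Here $u\sim v$ means that $u/v$ eventually lies between two positive constants. This leads to our question: *is such a rate forced by the eigenvalues, or does it depend on the particular norm?*

Let $N>0$ and let $\Lambda\subset\mathbb R$ be an infinite set without finite accumulation points. Denote by $\mathcal C_N(\Lambda)$ the class of $C_0$-semigroups such that $\|T(t)\|\sim t^N$ and the spaces $\ker(A-i\lambda)$, $\lambda\in\Lambda$, span a dense subspace. We call such a semigroup *simple* if $\sigma(A)=i\Lambda$ and all its eigenvalues are algebraically simple. For simple semigroups, Theorem 1 gives $\varrho_T(t)\to0$.

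In Section 2 we show that $\mathcal C_N(\Lambda)$ has a common decay rate if and only if
$$\int_{\mathbb R}\frac{\log^+(1/d(\xi))}{1+\xi^2}\,d\xi<\infty,\qquad d(\xi)=\operatorname{dist}(\xi,\Lambda).\tag{1}$$
We also estimate $\varrho_T$ through the gaps of $\Lambda$, assuming neither a resolvent bound nor a basis property. Section 3 finds the optimal exponents for polynomial gaps. Section 4 returns to the eigenvalues $i\log n$.

Condition (1) comes from the Beurling–Carleson theory of boundary zero sets [12], [13]. Locating the spectrum by an annihilating analytic function is a known device, see [14], and so is the use of translation semigroups to prove optimality, see [3]. We also use Rota's renorming [15], two theorems of Ingham [16], [17], and a theorem of Varopoulos [18].

## 2 Main results

We begin with a variant of Example 6 in [7], which shows how the gaps enter.

**Example 2.** Let $0<N\le1$, $\alpha>0$ and $\delta_n=n^{-\alpha}/4$. Let $A$ be the orthogonal sum of the matrices
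$$A_n=\begin{pmatrix}i(n+\delta_n)&\delta_n^{1-N}\\0&i(n-\delta_n)\end{pmatrix},\qquad n\ge1.$$
The off-diagonal entry of $e^{tA_n}$ has modulus $\delta_n^{-N}|\sin\delta_nt|$, so the $n$-th block stops growing at a time of order $1/\delta_n$. We get $\|T(t)\|\sim t^N$ and $\|T(t)R\|\sim\sup_n\|e^{tA_n}\|/n$, whence $\varrho_T(t)\sim t^{-\min(N,1/\alpha)}$. Section 3 shows that larger blocks with the same gaps can give slower decay.

**Theorem 3.** *Let $N>0$.*

*(a) Suppose that (1) holds. There is a function $\varepsilon(t)\to0$, depending only on $\Lambda$ and $N$, such that every $T\in\mathcal C_N(\Lambda)$ satisfies $\sigma(A)\subset i\Lambda$ and $\varrho_T(t)=O(\varepsilon(t))$.*

*(b) Suppose that (1) fails. For every positive function $\varepsilon(t)\to0$ there is a simple $T\in\mathcal C_N(\Lambda)$ on a Hilbert space, with compact resolvent, such that $\varrho_T(t)\ge\varepsilon(t)$ for all large $t$. The class also contains a Hilbert space semigroup with $\liminf_{t\to\infty}\varrho_T(t)>0$.*

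A *gap function* for $\Lambda$ is a nondecreasing function $L:[0,\infty)\to[1,\infty)$ with concave logarithm such that
$$|\lambda-\nu|\ge 1/L(|\lambda|)\qquad\text{for distinct }\lambda,\nu\in\Lambda.$$

**Theorem 4.** *Let $T\in\mathcal C_N(\Lambda)$ and let $L$ be a gap function for $\Lambda$. Assume that $T$ extends to a $C_0$-group, or that*
$$\int_1^\infty r^{-2}\log L(r)\,dr<\infty.\tag{2}$$
*Put $B(r)=r^{1/2}L(r)^{N+1/2}$. Then there is a constant $C$ such that*
$$\|T(t)R\|\le C\Big(2^{-J}t^N+\sum_{j=0}^J2^{-j}B(2^j)\Big),\qquad t\ge1,\quad J=0,1,2,\dots\tag{3}$$
*If $X$ is a Hilbert space, (3) holds with $B(r)=L(r)^{\min(2N,\,N+1/2)}$.*

We first fix notation and record some simple facts.

- We write $w(t)=(1+|t|)^N$, $e_\lambda(s)=e^{i\lambda s}$ and $\hat h(\xi)=\int h(s)e^{i\xi s}\,ds$. Note that $w(t+s)\le w(t)w(s)$. We fix a nonnegative $\chi\in C_c^\infty(0,1)$ with integral $1$.
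- $\mathcal D$ is the space of finite sums $x=\sum_{\lambda\in\Lambda}x_\lambda$ with $Ax_\lambda=i\lambda x_\lambda$. Its subspace $\mathcal D_r$ consists of the sums over $|\lambda|\le r$.
- A gap function satisfies $L(r+s)\le L(r)L(s)$. Hence $L(r)\le Ce^{Cr}$, and $[n-1,n+2]$ contains at most $CL(|n|)$ points of $\Lambda$.
- Condition (2) implies (1). Indeed, $\{\xi\in[n,n+1]:d(\xi)<u\}$ has measure at most $CL(|n|)u$ for $u\le1$. Thus $\int_n^{n+1}\log^+(1/d)\le C+\log L(|n|)$.

The following known results will be used.

**Lemma 5.**

*(i)* [13] *Let $E$ be a closed subset of the unit circle on which $\log\operatorname{dist}(\cdot,E)$ is integrable over the circle. There is an outer function $F$, smooth on the closed disc, whose zero set is $E$ and all of whose derivatives vanish on $E$.*

*(ii)* [16] *Let $\Theta\ge0$ be concave and nondecreasing on $[0,\infty)$, with $\int_1^\infty r^{-2}\Theta(r)\,dr<\infty$. There is a continuous $\phi\ge0$, supported in $[-1,1]$, with $\phi(0)=1$ and $|\hat\phi(\xi)|\le Ce^{-\Theta(|\xi|)}$.*

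*(iii)* [17] *If finitely many real numbers $\lambda$ are $1/\ell$-separated and $I$ is an interval of length $8\ell$, then, with absolute constants,*
$$c\ell\sum|c_\lambda|^2\le\int_I\Big|\sum c_\lambda e^{i\lambda s}\Big|^2ds\le C\ell\sum|c_\lambda|^2.$$

*Proof of Theorem 3(a).* Let $\kappa(\zeta)=(\zeta-i)/(\zeta+i)$ and $E=\kappa(\Lambda)\cup\{1\}$. For real $\xi$,
$$\operatorname{dist}(\kappa(\xi),E)\ge\frac{\min(1,d(\xi))}{1+\xi^2}.$$
So (1) allows us to apply Lemma 5(i). Since $F$ is flat at $1$, the Paley–Wiener theorem gives $F\circ\kappa=\hat h$ for a Schwartz function $h$ supported in $[0,\infty)$. The zero set of $\hat h$ in the closed upper half-plane is $\Lambda$.

Let $\operatorname{Im}\zeta\ge0$ and $\zeta\notin\Lambda$. The function $k(s)=\int_s^\infty h(u)e^{i\zeta(u-s)}du$, $s\ge0$, decreases rapidly, and
$$(i\zeta-i\xi)\hat k(\xi)=\hat h(\zeta)-\hat h(\xi).$$
Hence the bounded operator $K=\int_0^\infty k(s)T(s)\,ds$ satisfies $(i\zeta-A)Kx=\hat h(\zeta)x$ on $\mathcal D$. This extends to $X$ because $A$ is closed. As $K$ commutes with $A$, we get $i\zeta\notin\sigma(A)$. Thus $\sigma(A)\subset i\Lambda$.

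The Riesz projection $P$ at $i\lambda$ maps $\mathcal D$, and therefore $X$, into $\ker(A-i\lambda)$. So $\|T(t)P\|$ is constant, and Theorem 1 gives $\|T(t)R\|=o(w(t))$. This conclusion needs only the density of $\mathcal D$ and the bound $\|T(t)\|\le Cw(t)$, since it is trivial when $\|T(t)\|=o(w(t))$.

It therefore applies to the left shift $S$ on the closure of $\operatorname{span}\{e_\lambda:\lambda\in\Lambda\}$ in the norm $\sup_{s\ge0}|g(s)|/w(s)$. Let $R_S$ be the corresponding resolvent and put $\varepsilon(t)=\|S(t)R_S\|/w(t)$, so that $\varepsilon(t)\to0$.

For $T\in\mathcal C_N(\Lambda)$, $x\in\mathcal D$ and $x^*\in X^*$, the function $g(s)=\langle T(s)x,x^*\rangle$ has norm at most $C\|x\|\|x^*\|$. Moreover, $\langle T(t)Rx,x^*\rangle=(S(t)R_Sg)(0)$. Hence $\|T(t)R\|\le C\varepsilon(t)w(t)$. $\square$

*Proof of Theorem 3(b).* We shall approximate a wave packet of fixed frequency by eigenvectors of arbitrarily high frequencies. The constants below do not depend on $k$, $M$ or $t$.

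*Step 1: the space.* Put $\beta=\min(N,1/4)$, and let $\lambda(\xi)$ be the point of $\Lambda$ nearest to $\xi$, defined almost everywhere. Let $H$ consist of the pairs $f=(h,a)$, where $h$ is supported in $[0,\infty)$ and $a=(a_\lambda)_{\lambda\in\Lambda}$, for which
$$\|f\|^2=\int_0^\infty|h|^2w^2\,ds+\int_{\{d<1\}}\frac{|\hat h(\xi)-a_{\lambda(\xi)}|^2}{d(\xi)^{2\beta}}\,d\xi<\infty.$$
By Plancherel's theorem, each map $f\mapsto a_\lambda$ is continuous, and so $H$ is a Hilbert space. These maps are nonzero because $2\beta<1$. Define
$$Q(t)(h,a)=\big(h(\cdot-t),(e^{i\lambda t}a_\lambda)\big),\qquad t\ge0.$$
For $\lambda=\lambda(\xi)$ we have
$$|e^{i\xi t}\hat h(\xi)-e^{i\lambda t}a_\lambda|\le|\hat h(\xi)-a_\lambda|+2(t\,d(\xi))^\beta|\hat h(\xi)|,$$
so $\|Q(t)\|\le Cw(t)$. Let $Q(t)$ act coordinatewise on $\mathcal H=\ell^2(\mathbb N_0;H)$, and let $S(t)$ be the transposed operator on the Hilbert space $\mathcal H^*$.

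Fix an integer $k\ge1$ and a number $M\ge2k$. For $\mathbf f=(h_j,a_j)_{j\ge0}\in\mathcal H$ put
$$v_\lambda(\mathbf f)=\sum_j(k/\lambda)^ja_{j,\lambda},\qquad\Phi_{\mathbf f}(\zeta)=\sum_j(k/\zeta)^j\hat h_j(\zeta).$$
Here $\lambda\in\Lambda$, $|\lambda|>M$, and $\zeta$ belongs to $\Omega=\{\operatorname{Im}\zeta>0,\ |\zeta|>2k\}$. The second series converges in the Hardy space $H^2(\Omega)$, defined by harmonic majorants.

We have $0\ne v_\lambda\in\mathcal H^*$ and $S(t)v_\lambda=e^{i\lambda t}v_\lambda$. Thus $S$ is a $C_0$-semigroup on the closed span $Z_{k,M}$ of these vectors. The forward shift on $\mathcal H$ is an isometry, and its transpose sends $v_\lambda$ to $(k/\lambda)v_\lambda$. Therefore, for finite sums,
$$\Big\|\sum\lambda^{-1}c_\lambda v_\lambda\Big\|\le\frac1k\Big\|\sum c_\lambda v_\lambda\Big\|.\tag{4}$$

*Step 2: the wave packets.* Put $b(\xi)=\chi(\xi-3k)\overline{\hat\chi(\xi-3k)}$ and $b_j(\xi)=(k/\xi)^jb(\xi)$. These functions are supported in $[3k,3k+1]$, and each derivative of $b_j$ is $O(2^{-j})$ uniformly in $k$. Hence $\|w\hat b_j\|_{L^2}\le C2^{-j}$. For $t\ge1$ define
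$$u_t(\mathbf f)=t^N\int b(\xi)e^{-i\xi t}\Phi_{\mathbf f}(\xi)\,d\xi=t^N\sum_j\int_0^\infty h_j(s)\hat b_j(s-t)\,ds.$$
Since $t^N\le w(s)w(s-t)$, we have $\|u_t\|\le C$. The map $t\mapsto u_t\in\mathcal H^*$ is continuous.

We claim that $u_t\in Z_{k,M}$. Suppose that $v_\lambda(\mathbf f)=0$ whenever $|\lambda|>M$. For $|\xi|>M+1$, $d(\xi)<1$ and $\lambda=\lambda(\xi)$, we can write
$$\Phi_{\mathbf f}(\xi)=\sum_j\big[(k/\xi)^j-(k/\lambda)^j\big]\hat h_j(\xi)+\sum_j(k/\lambda)^j\big(\hat h_j(\xi)-a_{j,\lambda}\big).$$
The bracket has modulus at most $j2^{-j}d(\xi)$. It follows that $\Psi=|\Phi_{\mathbf f}|\max(1,1/d)^\beta$ is square integrable on $\{|\xi|>M+1\}$.

Now $\log|\Phi_{\mathbf f}|\le\Psi-\beta\log^+(1/d)$. The integral in (1) diverges, but is finite over bounded intervals. Hence
$$\int_{|\xi|>M+1}\frac{\log|\Phi_{\mathbf f}(\xi)|}{1+\xi^2}\,d\xi=-\infty.$$
The map $\zeta\mapsto\zeta+4k^2/\zeta$ takes $\Omega$ onto the upper half-plane, so harmonic measure has density comparable to $(1+\xi^2)^{-1}$ on this set. The boundary uniqueness theorem for $H^2$ gives $\Phi_{\mathbf f}=0$. Thus $u_t(\mathbf f)=0$, which proves the claim.

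*Step 3: lower bounds.* Take $h(s)=\chi(s)e^{-3iks}$, $a_\lambda=\hat h(\lambda)$ and $\mathbf f=((h,a),0,0,\dots)$. The mean value theorem gives $\|\mathbf f\|\le C$. For $s\ge0$,
$$(S(t+s)u_t)(\mathbf f)=t^N\int\chi(\xi-3k)\,|\hat\chi(\xi-3k)|^2e^{i\xi s}\,d\xi.$$
Integration against $e^{-s}ds$ replaces $e^{i\xi s}$ by $(1-i\xi)^{-1}$, whose imaginary part is at least $c/k$ on $[3k,3k+1]$. Consequently, in $Z_{k,M}$,
$$\|S(t)u_t\|\ge ct^N,\qquad\|S(t)Ru_t\|\ge ct^N/k,\qquad t\ge1.\tag{5}$$
The restriction of $S$ to $Z_{1,2}$ proves the last assertion of (b).

*Step 4: the direct sum.* Choose $1\le t_k\uparrow\infty$ such that $\varepsilon(t)\le(k+1)^{-2}$ for $t\ge t_k$. Put $M_1=2$. Given $M_k$, choose $M_{k+1}\ge M_k+2$ so large that
$$X_k=\operatorname{span}\{v_\lambda:M_k<|\lambda|\le M_{k+1}\}\subset Z_{k,M_k}$$
comes within $\delta/k$ of every point of the compact set $\{u_t:1\le t\le t_k\}$. Here $\delta>0$ is a small constant. By (5), the restriction $T_k$ of $S$ to $X_k$ satisfies
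$$\|T_k(t)\|\ge ct^N,\qquad\|T_k(t)R\|\ge ct^N/k,\qquad1\le t\le t_k.$$

Let $T$ be the orthogonal sum of the $T_k$ and the diagonal unitary group on $\ell^2(\Lambda\cap[-2,2])$. Then $T\in\mathcal C_N(\Lambda)$. By (4), the generators of the blocks satisfy $\|(\mu-A_k)^{-1}\|\le2/k$ for $k\ge2|\mu|$. Hence $T$ is simple and has compact resolvent. For large $k$ and $t_{k-1}\le t\le t_k$ we have $\varrho_T(t)\ge c/k\ge k^{-2}\ge\varepsilon(t)$. $\square$

*Proof of Theorem 4.* Choose $\phi\ge0$ with $\phi(0)=1$ and
$$|\hat\phi(\xi)|\le C(1+|\xi|)^{-3}L(|\xi|)^{-2N-4}.\tag{6}$$
For a group, take $\phi(s)=e^{-s^2}$. Under (2), take $\phi$ from Lemma 5(ii). It is $C^1$ by (6), and we read $\phi(s)T(1+s)$ as $0$ for $s<-1$. In both cases $\int\phi(s)\|T(1+s)\|\,ds<\infty$, and the function $s\mapsto\phi(s)T(1+s)Rx$ is Lipschitz on $\mathbb R$ with constant $C\|x\|$.

*Step 1: every $x\in\mathcal D$ satisfies*
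$$\|x_\lambda\|\le CL(|\lambda|)^N\|x\|.\tag{7}$$
It suffices to treat a point $\lambda$ at which $\|x_\lambda\|/L(|\lambda|)^N$ is largest. Then $\|x_\nu\|\le L(|\nu-\lambda|)^N\|x_\lambda\|$ for all $\nu$. Put $\ell=KL(|\lambda|)$, where $K\ge1$. The vector
$$\iint\chi(u)\phi(s)e^{-i\lambda(\ell u+1+s)}T(\ell u)T(1+s)x\,du\,ds=\sum_\nu\hat\chi(\ell(\nu-\lambda))\,\hat\phi(\nu-\lambda)\,e^{i(\nu-\lambda)}x_\nu$$
has norm at most $C\ell^N\|x\|$. The term with $\nu=\lambda$ is $\hat\phi(0)x_\lambda$, and $\hat\phi(0)>0$.

Let $\nu$ be the $j$-th point of $\Lambda$ to the right or left of $\lambda$, and put $\eta=|\nu-\lambda|$. Then $j\le\eta L(|\lambda|)L(\eta)$. By (6), the corresponding term has norm at most
$$C(\ell\eta L(\eta))^{-2}\|x_\lambda\|\le C(Kj)^{-2}\|x_\lambda\|.$$
For a large constant $K$, these terms add up to at most $\frac12\hat\phi(0)\|x_\lambda\|$. This proves (7).

*Step 2: for $x\in\mathcal D$ and $r\ge1$ there is $z_r\in\mathcal D_r$ with*
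$$\|T(1)Rx-z_r\|\le C\|x\|/r.\tag{8}$$
This is an inequality of Jackson type. Take a Schwartz function $\psi$ with $\int\psi=1$ and $\operatorname{supp}\hat\psi\subset[-\frac12,\frac12]$. Put $k(s)=r\psi(rs)\phi(s)$ and
$$z=\int k(s)T(1+s)Rx\,ds=\sum_\lambda\frac{\hat k(\lambda)e^{i\lambda}}{1-i\lambda}\,x_\lambda.$$
The Lipschitz estimate gives $\|z-T(1)Rx\|\le C\|x\|/r$. Since $2\pi\hat k=\hat\psi(\cdot/r)*\hat\phi$ and $L(|\lambda|)\le L(|\lambda|/2)^2$, for $|\lambda|>r$ we have
$$|\hat k(\lambda)|\le C\int_{|\xi|\ge|\lambda|/2}|\hat\phi(\xi)|\,d\xi\le C|\lambda|^{-2}L(|\lambda|)^{-N-2}.$$
At most $CL(n)$ points of $\Lambda$ satisfy $n\le|\lambda|<n+1$. By (7), the terms of $z$ with $|\lambda|>r$ therefore have total norm at most $C\|x\|/r$. Deleting them gives $z_r$.

*Step 3: for $r\ge1$ and $y\in\mathcal D_r$,*
$$\sup_{t\ge0}\|T(t)y\|\le CB(r)\|y\|.\tag{9}$$
Put $\ell=L(r)$. The frequencies of $y$ are $1/\ell$-separated, so there are at most $3r\ell$ of them. For $\|x^*\|=1$, Lemma 5(iii) on $[0,8\ell]$ gives
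$$\sum|\langle y_\lambda,x^*\rangle|^2\le C\ell^{2N}\|y\|^2.$$
The Cauchy–Schwarz inequality now proves (9) for Banach spaces.

In a Hilbert space, Lemma 5(iii) also holds for vector coefficients. Put $y(s)=\sum e^{i\lambda s}y_\lambda$ for $s\in\mathbb R$. Since $y(t)=T(s)y(t-s)$ for $s\ge0$,
$$\|y(t)\|^2\int_0^{8\ell}\frac{ds}{w(s)^2}\le C\int_{t-8\ell}^t\|y(s)\|^2ds\le C\int_0^{8\ell}\|y(s)\|^2ds\le C\ell^{2N+1}\|y\|^2.$$
The integral on the left is at least $c\max(1,\ell^{1-2N})$, and (9) follows.

Finally, write
$$T(1)Rx=z_1+\sum_{j=1}^J(z_{2^j}-z_{2^{j-1}})+(T(1)Rx-z_{2^J}).$$
Apply $T(t-1)$, and use (8), (9) and the density of $\mathcal D$. This gives (3). $\square$

## 3 Generators with polynomially separated eigenvalues

For $N,\alpha>0$ put
$$p=\begin{cases}\alpha N+\dfrac{\alpha+1}2&\text{for Banach spaces},\\[2mm]\alpha\min\big(2N,\,N+\frac12\big)&\text{for Hilbert spaces}.\end{cases}$$

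**Theorem 6.** *If $\Lambda$ has a gap function $C(1+r)^\alpha$, then every $T\in\mathcal C_N(\Lambda)$ satisfies*
$$\varrho_T(t)\sim t^{-N}\ \ (p<1),\qquad\varrho_T(t)=O(t^{-N}\log t)\ \ (p=1),\qquad\varrho_T(t)=O(t^{-N/p})\ \ (p>1).$$
*The exponent $N/\max(1,p)$ is the best possible for this family of sets $\Lambda$.*

*More precisely, let $p>1$. In the Banach case, and in the Hilbert case with $N>1/2$, there are such a set $\Lambda$ and a simple $T\in\mathcal C_N(\Lambda)$, extending to a group, with*
$$\limsup_{t\to\infty}t^{N/p}\varrho_T(t)>0.$$
*In the Hilbert case with $N\le1/2$, the same holds with $N/p$ replaced by any prescribed larger number.*

The examples come from exponential sums with separated frequencies that stay small for a long time. In the next two lemmas we fix a number $N'\ge N$ and an integer $m\ge N'$. We consider finite sums $g=\sum c_\lambda e_\lambda$ and times $\tau\ge1$ such that
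$$\sum|c_\lambda|\le C_0,\qquad|g(s)|\le C_0|s/\tau|^{N'}\quad(s\in\mathbb R).\tag{10}$$
All constants depend only on $N$, $N'$, $m$ and $C_0$.

**Lemma 7.** *For a suitable $C_0$ and every large integer $n$, there are $\tau\sim n^{1/(2N')}$ and a sum $g$ satisfying (10) with $|g(\tau)|\ge c$. Its frequencies lie in $[0,n]$ and are $1/(4m)$-separated.*

*Proof.* Let $\tau$ be the least odd multiple of $2\pi m$ exceeding $n^{1/(2N')}$. Put $b=\chi^{(m)}$, so that $|\hat b(u)|\le|u|^m$ and $\hat b(1)\ne0$. Let $\theta_k\in[0,2\pi)$ be congruent to $2\pi k^2/n$ modulo $2\pi$. Define
$$G(s)=\frac{2\pi}n\sum_{k=0}^{n-1}b(\theta_k)e^{i(k+\theta_k/\tau)s},\qquad g(s)=G(s)\big(1-e^{is/(2m)}\big)^m.$$
The frequencies of $g$ are among the numbers $k+\theta_k/\tau+j/(2m)$, $0\le j\le m$. They have the required properties once $\tau\ge8\pi$. The first bound in (10) is clear.

Expanding $b(\theta)e^{i\theta s/\tau}$ in a Fourier series on $[0,2\pi]$ gives
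$$G(s)=\sum_{j\in\mathbb Z}\hat b(s/\tau-j)\,\frac1n\sum_{k=0}^{n-1}e^{2\pi ijk^2/n+iks}.$$
Van der Corput's test [20, Theorem 2.2] bounds a sum of $e^{2\pi if(k)}$ over $n$ consecutive integers by $C(n\eta^{1/2}+\eta^{-1/2})$ when $|f''|=\eta>0$. Thus the inner sum is $O(\sqrt{|j|n})$ for $j\ne0$. As $\hat b$ decreases rapidly and $n^{-1/2}\sim\tau^{-N'}$,
$$G(s)=\hat b(s/\tau)\,\frac1n\sum_{k=0}^{n-1}e^{iks}+O(\tau^{-N'}),\qquad|s|\le\tau.$$
For these $s$ we obtain
$$|g(s)|\le C|s/\tau|^m+C\tau^{-N'}\min(1,|s|)^m\le C|s/\tau|^{N'}.$$
For $|s|\ge\tau$, the second bound in (10) follows from the first. Finally, $g(\tau)=2^m\hat b(1)+o(1)$. $\square$

**Lemma 8.** *Let $g$ satisfy (10), and let its set of frequencies $E=\{\lambda:c_\lambda\ne0\}$ lie in $[0,W]$, where $W\ge1$. On $V=\operatorname{span}\{e_\lambda:\lambda\in E\}$ consider the translation group $U$ and its generator $D$. If $N'=N$, there is a norm on $V$ for which*
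$$c\tau^N|g(t)|\le\|U(t)\|\le Cw(t)\quad(t\in\mathbb R),\qquad\|D\|\le CW.\tag{11}$$
*If $N'\ge N$, $N'>1/2$ and $W=1$, there is a Hilbert norm satisfying (11).*

*Proof.* Since $g(t)=(U(t)g)(0)$, it suffices to obtain the upper bounds in (11) together with
$$\|g\|\le C\tau^{-N},\qquad|u(0)|\le C\|u\|\quad(u\in V).\tag{12}$$
In the first case take $\|u\|=\sup_{\mathbb R}|u|/w$. Only the bound for $D$ needs comment. It follows from $D=\int W^2\psi(Ws)U(s)\,ds$, where $\psi$ is a fixed Schwartz function with $\hat\psi(\xi)=i\xi$ on $[0,1]$.

In the second case put $w_1(t)=(1+|t|)^{N'}$. Varopoulos [18] proved that for $N'>1/2$ the convolution algebra $\ell^1(\mathbb Z,w_1)$ is isomorphic to a closed subalgebra of $\mathcal L(K)$ for some Hilbert space $K$; see also [19].

The functional $a\mapsto\sum a_jg(j)$ on this algebra has norm at most $C_0\tau^{-N'}$. Extend it to $\mathcal L(K)$ by the Hahn–Banach theorem, and write the extension as a matrix coefficient of a $*$-representation. We obtain Hilbert space operators $V_j$ and vectors $x,y$ with
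$$V_iV_j=V_{i+j},\quad\|V_j\|\le Cw_1(j),\quad g(j)=\langle V_jx,y\rangle,\quad\|x\|\le C\tau^{-N'},\quad\|y\|=1.$$

The numbers $e^{i\lambda}$, $\lambda\in E$, are distinct. Hence an element of $V$ is determined by its values on $\mathbb Z$, and the integer translates of $g$ span $V$. So the formula $(\Pi z)(j)=\langle V_jz,y\rangle$ defines a linear map $\Pi$ of $\operatorname{span}\{V_jx:j\in\mathbb Z\}$ onto $V$, with $\Pi V_j=U(j)\Pi$.

Put $\|u\|_1=\inf\{\|z\|:\Pi z=u\}$. Since $|u(j)|\le Cw_1(j)\|u\|_1$, this quotient seminorm is a Hilbert norm. It satisfies
$$\|U(j)\|_1\le Cw_1(j),\qquad\|g\|_1\le C\tau^{-N'},\qquad|u(0)|\le C\|u\|_1.$$
Extend $\xi\mapsto i\xi$ from $[0,1]$ to a smooth $2\pi$-periodic function $\sum d_je^{ij\xi}$. Then $D=\sum d_jU(j)$. Hence $\|D\|_1\le C$, and $\|U(t)\|_1\le Cw_1(t)$ for all real $t$.

Define another Hilbert norm by $\|\sum a_\lambda e_\lambda\|_0^2=\sum|a_\lambda|^2/|c_\lambda|$. In this norm $U$ is unitary, $\|D\|_0\le1$, $\|g\|_0\le C$ and $|u(0)|\le C\|u\|_0$. Complex interpolation between $\|\cdot\|_0$ and $\|\cdot\|_1$ with parameter $N/N'$ gives a Hilbert norm satisfying (12) and the upper bounds in (11). $\square$

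*Proof of Theorem 6.* Condition (2) holds, and $B(r)\le Cr^p$ for $r\ge1$. The upper bounds follow from (3): let $J\to\infty$ if $p<1$, and take $2^J\sim t^{N/p}$ if $p\ge1$. Testing on one eigenvector gives $\varrho_T(t)\ge ct^{-N}$, which proves optimality of the exponent for $p\le1$.

Let $p>1$. Take $N'=N$, except in the Hilbert case with $N\le1/2$, where we take $N'>1/2$. For large $k$ put $r=4^k$, and let $W=r$ in the Banach case and $W=1$ in the Hilbert case.

Apply Lemma 7 with $n=\lceil Wr^\alpha\rceil$, and replace $g(s)$ by $g(Ws/n)$. The new frequencies lie in $[0,W]$ and are $cr^{-\alpha}$-separated. The new time in (10) is
$$\tau_k\sim r^\alpha(Wr^\alpha)^{1/(2N')}.$$
Give $V$ the norm of Lemma 8 and put $T_k(t)=e^{irt}U(t)$. Its frequencies lie in $[r,2r]$, and
$$\|T_k(\tau_k)R\|\ge\frac{\|U(\tau_k)\|}{\|(1-ir)I-D\|}\ge\frac{c\tau_k^N}{r}.\tag{13}$$

We add blocks that give growth at all large times. For large $k$, apply Lemma 8 to $g(s)=(1-e^{is/2^k})^m$, with $\tau=2^k$ and $W=1$. The resulting group has norm at least $ct^N$ on $[2^k,2^{k+1}]$. Multiply it by $e^{-ir_k't}$, where $r_k'\ge\max(2,2^{k/\alpha})$ and $r_{k+1}'\ge r_k'+2$.

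The $\ell^2$-sum $T$ of all these blocks is a $C_0$-group with $\|T(t)\|\sim t^N$. Its set of frequencies $\Lambda$ has a gap function $C(1+r)^\alpha$, and its eigenspaces are one-dimensional. By Theorem 3(a) and its proof, $T$ is simple.

By (13), $\varrho_T(\tau_k)\ge c/r$. In the Banach case $1/r\sim\tau_k^{-N/p}$. In the Hilbert case
$$1/r\sim\tau_k^{-2N'/(\alpha(2N'+1))}.$$
If $N'=N>1/2$, the decay exponent is $N/p$. If $N\le1/2$, it decreases to $1/(2\alpha)=N/p$ as $N'\downarrow1/2$. $\square$

**Remark 9.** We do not claim that the factor $\log t$ is needed when $p=1$. For Hilbert spaces with $N\le1/2$ and $p>1$, we have determined the optimal exponent, but not the exact order.

## 4 Generators with logarithmic eigenvalues

Let $\Lambda_\gamma=\{(\log n)^\gamma:n\ge2\}$. For $0<\gamma\le1$ we have $d(\xi)\le Ce^{-\xi}$ for large positive $\xi$, so (1) fails.

For $\gamma\ge1$, the function $L(r)=C\exp(r^{1/\gamma})$ is a gap function, and it satisfies (2) exactly when $\gamma>1$. Whenever Theorem 4 applies, choose $J$ so that $2^J\le(\delta\log t)^\gamma<2^{J+1}$, where $0<\delta<N/(N+\frac12)$. The sum in (3) is then $O(t^{\delta(N+1/2)})$, and therefore
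$$\varrho_T(t)=O\big((\log t)^{-\gamma}\big).\tag{14}$$

**Example 10.** Let $N$ be a positive integer. Complete the finitely supported sequences $(c_n)_{n\ge2}$ in the norm $\|\Delta^Nc\|_{\ell^2}$, where $\Delta$ is the backward difference. By [10], [11], the formula $T(t)(c_n)=(n^{it}c_n)$ defines a $C_0$-group in $\mathcal C_N(\Lambda_1)$. Thus (14) holds with $\gamma=1$.

For the converse estimate, put $a(u)=\chi(u-1)$ and $x=((1-i\log n)\,a(n/t))_n$. Then $\|x\|\le Ct^{1/2-N}\log t$ and $T(t)Rx=(n^{it}a(n/t))_n$. For $t\le n\le2t$,
$$(\Delta^NT(t)Rx)_n=n^{it}a(n/t)\big(1-e^{-it/n}\big)^N+O(1/t).$$
Hence $\|T(t)Rx\|\ge ct^{1/2}$ for large $t$. So $\varrho_T(t)\sim1/\log t$ for every $N\in\mathbb N$, which extends the case $N=1$ computed in [7].

Together with Theorem 3(b), this answers the question of the introduction for logarithmic eigenvalues.

**Corollary 11.** *Let $N>0$.*

*(a) If $\gamma>1$, then $\varrho_T(t)=O((\log t)^{-\gamma})$ for every $T\in\mathcal C_N(\Lambda_\gamma)$.*

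*(b) If $T\in\mathcal C_N(\Lambda_1)$ extends to a $C_0$-group, then $\varrho_T(t)=O(1/\log t)$. For integer $N$, this rate is attained on a Hilbert space.*

*(c) If $0<\gamma\le1$, then $\mathcal C_N(\Lambda_\gamma)$ contains simple Hilbert space semigroups with compact resolvent for which $\varrho_T(t)$ tends to $0$ arbitrarily slowly.*

## References

1. C.J.K. Batty, Asymptotic behaviour of semigroups of operators, Banach Center Publ. 30, 35–52 (1994)
2. C.J.K. Batty and T. Duyckaerts, Non-uniform stability for bounded semi-groups on Banach spaces, J. Evol. Equ. 8, 765–780 (2008)
3. A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, Math. Ann. 347, 455–478 (2010)
4. J. Rozendaal, D. Seifert and R. Stahn, Optimal rates of decay for operator semigroups on Hilbert spaces, Adv. Math. 346, 359–388 (2019)
5. C. Deng, J. Rozendaal and M. Veraar, Improved polynomial decay for unbounded semigroups, arXiv:2407.09323
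6. M. Callewaert, L. Neyt and J. Vindas, Optimal decay of semi-uniformly stable operator semigroups with empty spectrum, arXiv:2507.20376
7. G.M. Sklyar, P. Polak and B. Wasilewski, On the extension of Batty's theorem on the semigroup asymptotic stability, arXiv:2112.01233
8. G.Q. Xu and S.P. Yung, The expansion of a semigroup and a Riesz basis criterion, J. Differ. Equ. 210, 1–24 (2005)
9. H. Zwart, Riesz basis for strongly continuous groups, J. Differ. Equ. 249, 2397–2408 (2010)
10. G.M. Sklyar and V. Marchenko, Hardy inequality and the construction of infinitesimal operators with non-basis family of eigenvectors, J. Funct. Anal. 272, 1017–1043 (2017)
11. G.M. Sklyar, V. Marchenko and P. Polak, Sharp polynomial bounds for certain $C_0$-groups generated by operators with non-basis family of eigenvectors, J. Funct. Anal. 280 (2021)
12. L. Carleson, Sets of uniqueness for functions regular in the unit circle, Acta Math. 87, 325–345 (1952)
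13. B.A. Taylor and D.L. Williams, Ideals in rings of analytic functions with smooth boundary values, Canad. J. Math. 22, 1266–1283 (1970)
14. A. Atzmon, Operators which are annihilated by analytic functions and invariant subspaces, Acta Math. 144, 27–63 (1980)
15. G.-C. Rota, On models for linear operators, Comm. Pure Appl. Math. 13, 469–472 (1960)
16. A.E. Ingham, A note on Fourier transforms, J. London Math. Soc. 9, 29–32 (1934)
17. A.E. Ingham, Some trigonometrical inequalities with applications to the theory of series, Math. Z. 41, 367–379 (1936)
18. N.Th. Varopoulos, Some remarks on Q-algebras, Ann. Inst. Fourier 22, 1–11 (1972)
19. H.H. Lee, E. Samei and N. Spronk, Some weighted group algebras are operator algebras, arXiv:1208.3791
20. S.W. Graham and G. Kolesnik, Van der Corput's Method of Exponential Sums, Cambridge University Press (1991)
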